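# Order on Both Sides! Polylogarithmic Average Envy for Papers and Reviewers with Shared Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reviewer assignments that are fair to papers and reviewers at once. Values are additive and lie in $[0,1]$, all papers have the same demand, all reviewers have the same load, and there are no conflicts of interest. An agent's envy is the most it would gain by taking the bundle of another agent on its side. We prove that if both sides use the same affinity scores, some complete assignment has average envy $O(\log^8N)$ on each side, where $N$ is the number of agents. The bound does not grow with the loads, and every agent comes within $O(\log^2N)$ of its proportional share. More generally, with $b$ reviewer quotas and value matrices whose difference has rank $d$, average envy $O((b+d)\log^8N)$ is achievable. Some instances force $\Omega(\sqrt b)$, and others force $\Omega(\sqrt d)$. Our upper bound is an existence theorem, and it controls the average envy rather than the envy of every agent.

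## 1. Introduction

A reviewer assignment has two constituencies. Authors want experts to read their papers, and reviewers want papers that they can judge. Conference systems describe both wishes with one number, the *affinity* of a paper and a reviewer.

Payan and Zick (2022) treat reviewers as goods and seek assignments that are envy-free up to one item (EF1) for the papers. In an appendix, they use the same affinities to measure envy among reviewers. Every algorithm they test leaves many reviewers envious, and they leave open whether both sides can be treated fairly.

Shared scores do not remove the tension between the sides. Suppose each paper needs one of two reviewers. Half of the papers have affinities $(1,\frac34)$, and the other half have $(0,\frac14)$. Every paper can have its favorite reviewer. However, both reviewers prefer the first half, and the second reviewer then receives none of it.

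Randomization is the general-purpose remedy. The uniform fractional assignment is envy-free on both sides. Dependent rounding (Gandhi et al., 2006) turns it into an assignment with envy about $\sqrt{k\log N}$ for bundles of size $k\ge\log N$. When the two sides have unrelated values, a square-root loss cannot be avoided, even on average (Proposition 6.2). Do shared affinities allow substantially less envy?

### 1.1 Our Contributions

For average envy, they allow an exponential improvement. Assume values in $[0,1]$, equal demands, equal loads, and no conflicts of interest. Our main result (Theorem 6.1) shows that *every* shared affinity matrix admits a complete assignment with average envy $O(\log^8N)$ on each side. Here each agent is compared with the bundle that it likes best. By Markov's inequality, all but a $1/\log N$ fraction of each side envy nobody by more than $O(\log^9N)$.

The theorem also covers quotas, such as a required number of senior reviewers, and disagreement between the sides. With $b$ quotas and disagreement of rank $d$, the bound is $O((b+d)\log^8N)$. Polynomial dependence on both parameters is necessary. In particular, forbidding two reviewers from one institution on a paper can force average envy $\Omega(\sqrt N)$, even with shared affinities.

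The proof has three parts. Section 3 rounds a fractional assignment, with an error that depends on the complexity of a matrix certifying its envy. Section 4 finds a certificate that solves a Sylvester equation. Section 5, the core of the argument, shows that such a certificate has low complexity along the edges of envy, even when its rank is large.

We do not obtain a polylogarithmic envy bound for every agent, a welfare approximation, or an efficient algorithm. Because of its logarithmic factors, our bound improves on random rounding only when bundles are large.

### 1.2 Related work

Fair reviewer assignment usually protects either the papers (Kobren et al., 2019; Stelmakh et al., 2019; Payan & Zick, 2022) or the reviewers (Garg et al., 2010).

The closest work concerns envy in two-sided markets. Freeman et al. (2021) introduce double EF1 for many-to-many matchings. They achieve it when the agents on each side have identical preferences, and show that a slightly stronger notion can fail. Gollapudi et al. (2020) achieve EF1 on both sides of a repeated matching when values are symmetric and take two levels. We allow arbitrary real scores and obtain a weaker guarantee. Tröbst and Vazirani (2024) show that two-sided envy-freeness and Pareto optimality can be incompatible, even for fractional matchings with symmetric values. Square-root bounds from discrepancy theory also arise for groups (Manurangsi & Suksompong, 2022) and externalities (Connor et al., 2026). Our lower bounds use that standard kind of argument.

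Our certificates play the role of prices in Hylland and Zeckhauser (1979). The rounding combines iterated rounding (Beck & Fiala, 1981), the walk of Lovett and Meka (2015), and the known device of blocking leading singular directions (e.g., Larsen, 2019). Low-rank approximation of solutions to Sylvester equations is well studied (Beckermann & Townsend, 2017). Section 5 uses the basis of Lewis (1978), and its determinant comparison is modeled on Szegő's prediction theory.

## 2. Preliminaries

There is a set $P$ of $n$ papers and a set $R$ of $m$ reviewers. We call them all *agents* and write $N=n+m$. Paper $p$ values reviewer $r$ at $a_{pr}\in[0,1]$, and $r$ values $p$ at $a'_{pr}\in[0,1]$. Values are additive. Let $d=\operatorname{rank}(a-a')$, so that $d=0$ means *shared affinities*.

The reviewers are partitioned into $b\ge1$ classes $R_1,\dots,R_b$. Every paper needs $k_j$ distinct reviewers from $R_j$, for a total of $k$. Every reviewer must receive $\ell$ papers, where $1\le\ell\le n$. We assume the necessary condition $nk_j=\ell|R_j|$ and set $\theta=\ell/n=k/m$. The problem without quotas has $b=1$.

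Let $\mathcal X$ be the set of $x\in[0,1]^{P\times R}$ meeting all demands and loads exactly. This is a bipartite flow polytope, so its vertices are integral. A *complete assignment* is an integral point $X\in\mathcal X$.

For a matrix $G$, we write $G_p$ for a row and $G^r$ for a column. The *envy* of an agent is
$$e_p(X)=\max_{q\in P}a_p\cdot(X_q-X_p),\qquad e_r(X)=\max_{s\in R}a'^{\,r}\cdot(X^s-X^r).$$
Let $\bar e_P$ and $\bar e_R$ be the averages over the two sides. With binary values, envy at most $c$ is envy-freeness up to $c$ items. Bundles on one side have equal size, so subtracting a constant to turn papers into chores does not change envy. An agent's *proportional share* is $\theta$ times its value for the whole opposite side.

The case $\theta=1$ is trivial. Replacing $(X,a,a',\theta)$ by $(1-X,1-a,1-a',1-\theta)$ preserves every envy and every surplus over the proportional share. We may therefore assume $1/N\le\theta\le1/2$. In upper bounds we also assume that $N$ exceeds an absolute constant, since envy never exceeds $N$. Logarithms without a base are natural.

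For $x\in\mathcal X$, write $\Delta=x-\theta$. Let $\mathcal S$ be the span of the normals to the demand and load equations. Its members have the form $\sum_js_j\mathbf 1_{R_j}^\top+\mathbf 1t^\top$. They have rank at most $b+1$ and are orthogonal to $\Delta$.

A matrix $Z$ *supports* $x$ if $x_{pr}=1$ whenever $Z_{pr}>0$, and $x_{pr}=0$ whenever $Z_{pr}<0$. In that case
$$Z_p\cdot(y-x_p)\le0\ \text{ for all }y\in[0,1]^R,\qquad Z_{pr}\Delta_{pr}\ge\theta|Z_{pr}|,\tag{1}$$
and the first inequality has an analogue for columns. We call $H=a-Z$ and $H'=a'-Z$ *certificates*. By (1), envy measured with a certificate is at least the true envy. The *certified surpluses* are $g_p=H_p\cdot\Delta_p$ and $g_r=H'^{\,r}\cdot\Delta^r$.

## 3. Rounding Fractional Assignments with Plans

A *plan* of dimension $\rho$ for the papers has two parts:

- a matrix $\Psi$ with one row for each reviewer, each of Euclidean norm at most $1$;
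- for each paper $q$, a subspace $U_q\subseteq\mathbb R^R$ of dimension at most $\rho$.

A plan defines the seminorms
$$\|h\|_{(q)}=\min\{\|\varphi\|_2+\|z\|_2:\ h-\Psi\varphi-z\in U_q\}\le\|h\|_2 .$$
Plans for the reviewers are defined by exchanging the sides. The quantity $\|H_p\|_{(q)}$ controls how much $p$ notices the rounding of $q$'s bundle.

**Lemma 3.1.** *Let $Z$ support $x$, and fix a plan of dimension $\rho$ for each side. Set $f_0=8(b+\rho+1)$. Some complete assignment $X$ satisfies, for all papers $p,q$,*
$$a_p\cdot(X_q-X_p)\le H_p\cdot(x_q-x_p)+14\log N\,\|H_p\|_{(q)}+2f_0,\qquad a_p\cdot X_p\ge a_p\cdot x_p-f_0,$$
*together with the corresponding inequalities for reviewers, using $a'$ and $H'$.*

*Proof.* We move from $x$ inside $\mathcal X$ and never change an integral entry. An agent is *active* if it has more than $f_0$ fractional entries. Let $E$ be the set of fractional entries with an active endpoint.

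A direction $Y$, supported on the fractional entries, is *admissible* if it preserves demands and loads and meets the following conditions. For an active paper $q$ with $f$ fractional entries, $Y_q$ is orthogonal to $U_q$, to $H_q$, and to the leading $\lfloor f/8\rfloor$ left singular vectors of $\Psi$ restricted to those $f$ rows. Active reviewers impose the symmetric conditions.

An equation that contains a fractional entry contains at least two. An inactive agent with $f$ fractional entries thus imposes at most $f/2$ conditions. An active agent imposes at most $b+\rho+1+f/8\le f/4$. Each entry has two endpoints, so the admissible space $\mathcal W$ has dimension at least $|E|/4$.

Repeat the following step until we reach a vertex $X$.

1. If a nonzero admissible direction vanishes on $E$, follow it until an entry becomes integral. This takes no time and affects only inactive agents.
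2. Otherwise $\|Y|_E\|_2$ is a Euclidean norm on $\mathcal W$. Run standard Brownian motion in $\mathcal W$ for this norm until an entry becomes integral.

Let $\Gamma$ be the sum of $y(1-y)$ over the current values $y$ of the entries in $E$. During Brownian motion, $\Gamma$ has drift $-\dim\mathcal W\le-\max(\Gamma,1)$. Between steps it can only fall. Hence $\mathbb E\Gamma(t)\le N^2e^{-t}$, and the expected running time after $t$ is at most $\mathbb E\Gamma(t)$. Taking $t=3\log N$, the process ends by time $4\log N$ with probability at least $1-1/N$.

Let $y_q$ be the row of $q$ when it is first inactive. Until then, admissible directions satisfy $\|\Psi^\top Y_q\|_2^2\le8\|Y_q\|_2^2$, because the squared singular values of the restricted matrix sum to at most $f$. So the product of $H_p$ with row $q$ is a continuous martingale whose quadratic variation grows at rate at most $8\|H_p\|_{(q)}^2$.

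A continuous martingale rises by $\lambda$ within quadratic variation $v$ with probability at most $e^{-\lambda^2/2v}$. Take a union bound over the at most $N^2$ pairs on both sides. With probability at least $1-2/N$,
$$H_p\cdot(y_q-x_q)\le14\log N\,\|H_p\|_{(q)}\quad\text{for all }p,q,$$
and likewise for reviewers.

The rows $y_p$ and $x_p$ differ only where $Z_{pr}=0$, and $H_p\cdot y_p=H_p\cdot x_p$. Thus $a_p\cdot y_p=a_p\cdot x_p$, and (1) gives
$$a_p\cdot(y_q-y_p)\le H_p\cdot(y_q-x_p).$$
Finally, $\|X_q-y_q\|_1\le f_0$ for every $q$. Both inequalities follow. ∎

We next need error bounds that vary continuously with the certificate. Fix $\rho=\lceil24\log_2N\rceil$ and $K=\lceil3\log_2N\rceil$. For a row-stochastic matrix $\Lambda$ on $P$, define
$$\operatorname{cost}(H,\Lambda)=\inf\ \frac1n\sum_{p,q}\Lambda_{pq}\|H_p\|_{(q)},$$
where the infimum ranges over plans of dimension $\rho$.

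**Lemma 3.2.** *There are continuous functions $\sigma_{pq}(H,\Lambda)$ such that:*

*(a) $0\le\sigma_{pq}\le\|H_p\|_2$;*

*(b) $\frac1n\sum_{p,q}\Lambda_{pq}\sigma_{pq}\le\operatorname{cost}(H,\Lambda)+1$;*

*(c) for every $(H,\Lambda)$, some plan of dimension $K\rho$ has $\|H_p\|_{(q)}\le2\sqrt K\sigma_{pq}$ for all $p,q$.*

*Proof.* The objective is locally Lipschitz in $(H,\Lambda)$, uniformly over plans, so its infimum is continuous. For each plan, consider the open set on which its objective is less than $\operatorname{cost}+1$. These sets cover the domain. A locally finite partition of unity subordinate to them gives a continuously varying lottery over plans. Let $\sigma_{pq}$ be the expectation of $\|H_p\|_{(q)}$ under this lottery. This proves (a) and (b).

Now draw $K$ independent plans. By Markov's inequality and a union bound, with positive probability every pair has seminorm at most $2\sigma_{pq}$ in some sampled plan. Place the sampled matrices side by side, divide by $\sqrt K$, and add the sampled subspaces. The resulting plan satisfies (c). ∎

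We write $\sigma_{rs}$ for the corresponding functions on the reviewer side, and set $\gamma=28\sqrt K\log N$.

## 4. Balancing Envy across the Two Sides

We let each agent point to the agents that it would envy most after rounding. The pointers form row-stochastic matrices $\Lambda$ on $P$ and $\Lambda'$ on $R$. Each agent $i$ also has a weight $\kappa_i\in[1/N,N^6]$, which protects its proportional share. Define
$$L=I+\operatorname{diag}(\kappa_P)-\Lambda^\top,\qquad L'=I+\operatorname{diag}(\kappa_R)-\Lambda'^\top .$$
For every matrix $G$,
$$\langle LG,\Delta\rangle=\sum_p\kappa_p\,G_p\cdot\Delta_p-\sum_{p,q}\Lambda_{pq}\,G_p\cdot(x_q-x_p),\tag{2}$$
and $\langle GL'^\top,\Delta\rangle$ has the symmetric expression.

**Proposition 4.1.** *There exist $x\in\mathcal X$, $Z$, $\Lambda$, $\Lambda'$ and $\kappa$ such that:*

*(i) $Z$ supports $x$;*

*(ii) $\frac1nLH+\frac1mH'L'^\top\in\mathcal S$;*

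*(iii) $\Lambda_{pq}>0$ only if $q$ maximizes $H_p\cdot(x_q-x_p)+\gamma\sigma_{pq}(H,\Lambda)$, and likewise for $\Lambda'$;*

*(iv) $\kappa_i=1/N$ if $g_i>0$, and $\kappa_i=N^6$ if $g_i<0$.*

*Proof.* Write $\mathcal LZ=\frac1nLZ+\frac1mZL'^\top$ and $Y=\frac1nLa+\frac1ma'L'^\top$. Condition (ii) says that $\mathcal LZ-Y\in\mathcal S$. In this proof, $\|\cdot\|_1$ is the entrywise norm. If $Z$ supports $x$, then (1) and (2) give
$$\langle Z,\Delta\rangle\ge N^{-1}\|Z\|_1,\qquad\langle\mathcal LZ,\Delta\rangle\ge N^{-3}\|Z\|_1.\tag{3}$$
Choose $M$ larger than $N^3\|Y\|_1$ for all choices of $\Lambda,\Lambda',\kappa$. Let $\alpha=M/\max(M,\|Z\|_1)$ and $\widehat Z=\alpha Z-\alpha\mathcal LZ+Y$.

We define a correspondence on tuples $(x,Z,\Lambda,\Lambda',\kappa)$. Its new pair $(\tilde x,\tilde Z)$ is any pair such that $\tilde x\in\mathcal X$, $\tilde Z\in\widehat Z+\mathcal S$, and $\tilde Z$ supports $\tilde x$. By complementary slackness, these pairs form the product of the primal and dual optimal sets of $\max_{\tilde x\in\mathcal X}\langle\widehat Z,\tilde x\rangle$. This set is nonempty and convex. By (3), $\|\tilde Z\|_1\le N\|\widehat Z\|_1$, which is uniformly bounded. We can thus restrict $Z$ to a compact ball.

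Each new pointer row is any distribution on the maximizers in (iii), evaluated at the old tuple. Each new $\kappa_i$ minimizes $\kappa_ig_i$ over its interval. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point. This point satisfies (i), (iii) and (iv), as well as
$$(1-\alpha)Z+\alpha\mathcal LZ-Y\in\mathcal S .$$
Take the inner product with $\Delta$ and apply (3). We obtain $N^{-3}\|Z\|_1\le\|Y\|_1$, so $\|Z\|_1<M$ and $\alpha=1$. This is (ii). ∎

By (ii) and (2), the certified envies along the pointers sum to almost nothing. It remains to bound the rounding errors along the same pointers.

## 5. Finding Cheap Plans for Balanced Certificates

In this section, $\|\cdot\|$ is the $\ell_1$ operator norm. The matrix $e^{-tL}$ is nonnegative, and $\|e^{-tL}\|\le e^{-t\min\kappa}$. This holds because $-L$ has nonnegative off-diagonal entries and column sums $-\kappa_p$.

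**Theorem 5.1.** *Let $N$ be sufficiently large, let $\Lambda$ be row-stochastic, and let $L=I+\operatorname{diag}(\kappa)-\Lambda^\top$ with $\kappa\in[N^{-9},N^9]^P$. Let $B$ satisfy $\|e^{-tB}\|\le e^{-t/N^9}$ for $t\ge0$. Suppose that every column of $H$ has $\ell_1$ norm at most $3n$. Suppose also that*
$$S=LH+HB^\top$$
*has rank at most $\beta$, where $\beta\ge1$, and entries of absolute value at most $N^9$. Then $\operatorname{cost}(H,\Lambda)=O(\beta\log^{13/2}N)$.*

We will split $H$ by time scale. Up to logarithms, the piece at a scale $\tau\ge1$ lies in $\beta\tau$ dimensions. In a suitable basis, that piece loses norm at rate only $\beta/\tau$ as it flows along the pointers. Its rounding cost is the geometric mean of these two quantities, so $\tau$ cancels.

We use two analytic lemmas, which are proved in Appendix A.

**Lemma 5.2.** *Let $L$ be as in Theorem 5.1, and let $\Omega=\{z\in\mathbb C:(\operatorname{Im}z)^2\le4\operatorname{Re}z\}$. Every entire function $\phi$ satisfies $\|\phi(L)\|\le N^{O(1)}\sup_\Omega|\phi|$.*

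**Lemma 5.3.** *Let $u\ge2$ be an integer and $W=20u^3$. There is a $C^u$ function $f$, supported in $[1,W]$, such that $\int|f^{(l)}|\le2$ for $0\le l\le u$, and $\int f(t)Q(t)\,dt=Q(0)$ for every polynomial $Q$ of degree less than $u$.*

*Proof of Theorem 5.1.* We may assume $\beta\le N$. Take $u=\lceil C\log N\rceil$, with the constant $C$ chosen in Step 2, and let $N$ be large enough that $W\le N$. The exponents written $O(1)$ below do not depend on $C$.

Differentiating $e^{-tL}He^{-tB^\top}$ shows that $H=\int_0^\infty e^{-tL}Se^{-tB^\top}dt$. A singular value decomposition of $S$ then gives vectors $s_1,\dots,s_\beta$ with $\|s_i\|_1\le1$ such that every column $h$ of $H$ has the form
$$h=\sum_{i=1}^\beta\int_0^\infty c_i(t)e^{-tL}s_i\,dt,\qquad\sup|c_i|+\int|c_i|\le N^{O(1)}.\tag{4}$$

**Step 1: separating the scales.** Let $f_\tau(t)=f(t/\tau)/\tau$ and $F_\tau=\int f_\tau(t)e^{-tL}dt$. Then
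$$\|F_\tau-I\|\le2W\tau\|L\|,\qquad\|F_\tau\|\le2e^{-\tau/N^9}.$$
Use the $\rho$ scales $\tau=2^jN^{-14}$, for $0\le j<\rho$. Telescoping gives
$$\Big\|I-\sum_\tau(F_\tau-F_{2\tau})\Big\|\le N^{-3}.\tag{5}$$

Fix one scale $\tau$. For a shift $t_0\in[0,\tau]$, define
$$\chi(t)=(f_\tau-f_{2\tau})(t+t_0),\qquad G=\int\chi(t)e^{-tL}dt .$$
The kernel $\chi$ is supported in $[0,2W\tau]$ and is orthogonal to all polynomials of degree less than $u$. It satisfies $\int|\chi^{(l)}|\le4\tau^{-l}$ for $l\le u$. Moreover,
$$F_\tau-F_{2\tau}=e^{-t_0L}G,\qquad\|G\|\le4.\tag{6}$$
We choose $t_0$ in Step 4.

**Step 2: each scale has few generators.** Let $J=\lceil4uW+32uW^2\tau\rceil$. We claim that
$$\|Ge^{-tL}\|\le N^{O(1)}e^{-u}\qquad\text{for }t\ge J\tau.\tag{7}$$
Apply Lemma 5.2 to $\phi(z)=e^{-tz}\int\chi(s)e^{-sz}ds$, and let $z\in\Omega$. If $\operatorname{Re}z\ge u/(J\tau)$, then $|\phi(z)|\le4e^{-u}$. Otherwise,
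$$(2W\tau|z|)^2\le4W^2\big(u^2/J^2+4u\tau/J\big)\le1 .$$
In that case $e^{-sz}$ is within $1/u!$ of its Taylor polynomial of degree $u-1$ on the support of $\chi$. Hence $|\phi(z)|\le4/u!\le4e^{-u}$. This proves (7).

By (4) and (7), up to an $\ell_1$ error of $N^{O(1)}e^{-u}$,
$$Gh=\sum_i\int_0^{2J\tau}\omega_i(t)e^{-tL}s_i\,dt,\qquad\omega_i=\chi*(c_i\mathbf 1_{[0,J\tau]}).$$
We have $|\omega_i^{(l)}|\le N^{O(1)}\tau^{-l}$ for $l\le u$. On each interval $[j\tau,(j+1)\tau]$, replace $\omega_i$ by its Taylor polynomial of degree $u-1$ at $j\tau$. This adds a total error of $N^{O(1)}/u!$. What remains is a linear combination of the vectors
$$v_{ilj}=e^{-j\tau L}\int_0^1y^le^{-y\tau L}s_i\,dy\qquad(1\le i\le\beta,\ \ 0\le l<u,\ \ 0\le j<2J).$$

Let $V$ be the matrix with these $D=2\beta uJ$ columns. Each column has $\ell_1$ norm at most $1$, and $V$ depends on neither $h$ nor $t_0$. We have shown that, for an absolute constant $C_1$, the vector $Gh$ is within $N^{C_1}e^{-u}$ of some $Vc$ with $\|c\|_1\le N^{C_1}$. Choose $C=C_1+3$ and $\eta=N^{-C_1}$. For every column $h$ and every shift $t_0$, there is then a vector $c$ with
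$$\|Gh-Vc\|_1\le N^{-3},\qquad\|Vc\|_1+\eta\|c\|_1\le12n+2\le14n.\tag{8}$$

**Step 3: a basis that loses little norm.** For a matrix $\Phi$, let $|\Phi|$ be the sum of the Euclidean norms of its rows. Choose an invertible $D\times D$ matrix $T$ that minimizes
$$|VT|+\eta|T|-\log\lvert\det T\rvert .$$
A minimizer exists by Hadamard's inequality. Let $y$ range over the nonzero rows of $VT$ and $\eta T$, viewed as column vectors. The first-order condition is $\sum_yyy^\top/\|y\|_2=I$. Taking traces, and applying this identity to $T^{-1}c$, we get
$$|VT|+\eta|T|=D,\qquad\|T^{-1}c\|_2\le\|Vc\|_1+\eta\|c\|_1\ \text{ for all }c.\tag{9}$$

We claim that
$$|VT|-|e^{-\tau L}VT|=O(\beta u^2).\tag{10}$$
The map $e^{-\tau L}$ sends $v_{ilj}$ to $v_{il(j+1)}$. Let $\Pi$ be the permutation matrix that advances $j$ cyclically. Then $V\Pi-e^{-\tau L}V$ vanishes outside the $\beta u$ columns with $j=2J-1$. Each of those columns has $\ell_1$ norm at most $2$.

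Let $\zeta=\eta/(2D)$. Let $Q$ be the symmetric matrix that multiplies the span of the corresponding $\beta u$ rows of $T$ by $\zeta$, and fixes its orthogonal complement. Compare $T$ with $T'=\Pi TQ$. Since $Q$ is a contraction and $|T|\le D/\eta$,
$$|T'|\le|T|,\qquad|VT'|\le|e^{-\tau L}VT|+2\zeta|T|\le|e^{-\tau L}VT|+1 .$$
Also, $\lvert\det T'\rvert=\zeta^{\beta u}\lvert\det T\rvert$. By the minimality of $T$, the left side of (10) is at most $1+\beta u\log(1/\zeta)$. This proves the claim, since $\log(1/\zeta)=O(\log N)$.

**Step 4: small loss forces agreement along pointers.** Let $\Phi(t)=e^{-tL}VT$, with rows $\varphi_p(t)$. By (9), $|\Phi(t)|\le D$. Choose unit vectors $\nu_q$ with $\varphi_q=\|\varphi_q\|_2\nu_q$. Each row is analytic in $t$, so it either vanishes identically or has finitely many zeros in $[0,\tau]$. For all but finitely many $t\in[0,\tau]$,
$$-\frac{d}{dt}|\Phi|=\sum_q\langle\nu_q,(L\Phi)_q\rangle\ge\sum_{p,q}\Lambda_{pq}\big(\|\varphi_p\|_2-\langle\nu_q,\varphi_p\rangle\big).$$
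By (10), the right side is $O(\beta u^2/\tau)$ at some time in $[0,\tau]$. Take this time as $t_0$, and evaluate $\varphi_p$ and $\nu_q$ there.

Let $\varphi_{pq}=\varphi_p-\langle\nu_q,\varphi_p\rangle\nu_q$. Then $\|\varphi_{pq}\|_2\le\|\varphi_p\|_2$, and
$$\|\varphi_{pq}\|_2^2\le2\|\varphi_p\|_2\big(\|\varphi_p\|_2-\langle\nu_q,\varphi_p\rangle\big).$$
The Cauchy–Schwarz inequality now gives
$$\sum_{p,q}\Lambda_{pq}\|\varphi_{pq}\|_2\le\min\Big\{D,\ O\big(\sqrt{D\beta u^2/\tau}\big)\Big\}=O(\beta u^5).\tag{11}$$
For the last equality, note that $D=O(\beta u^2W(1+W\tau))$. We use the first bound when $W\tau\le1$ and the second otherwise.

For the column $h=H^r$, take $c$ from (8) and set $\psi_r=T^{-1}c$. By (9), $\|\psi_r\|_2\le14n$. By (6) and (8), the $(p,r)$ entry of $(F_\tau-F_{2\tau})H$ is within $N^{-3}$ of $\langle\varphi_p,\psi_r\rangle$.

**Step 5: assembling the plan.** Mark each vector with its scale. By (5),
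$$H_{pr}=\sum_\tau\langle\varphi^\tau_p,\psi^\tau_r\rangle+z_{pr},\qquad|z_{pr}|\le(\rho+3n)N^{-3},$$
so $\|z_p\|_2\le1$. Let row $r$ of $\Psi$ be the concatenation of the vectors $\psi_r^\tau$, divided by $14n\sqrt\rho$. Let $U_q$ be spanned by the $\rho$ vectors $(\langle\nu_q^\tau,\psi_r^\tau\rangle)_{r\in R}$. This is a plan of dimension $\rho$, and
$$\|H_p\|_{(q)}\le1+14n\sqrt\rho\sum_\tau\|\varphi^\tau_{pq}\|_2 .$$
By (11), $\operatorname{cost}(H,\Lambda)=O(\rho^{3/2}\beta u^5)=O(\beta\log^{13/2}N)$. ∎

## 6. Fairness to Papers and Reviewers

We can now prove the main result.

**Theorem 6.1.** *Consider an instance with additive values $a,a'\in[0,1]^{P\times R}$, equal demands over $b$ reviewer classes, equal reviewer loads, and no conflicts of interest. Let $d=\operatorname{rank}(a-a')$. There is a complete assignment with*
$$\bar e_P+\bar e_R=O\big((b+d)\log^8N\big)$$
*in which every agent receives at least its proportional share minus $O(b+\log^2N)$. For shared affinities without quotas, the two bounds are $O(\log^8N)$ and $O(\log^2N)$.*

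*Proof.* Take the tuple from Proposition 4.1. Let $\varepsilon_i$ be the maximum in (iii) for agent $i$. It is nonnegative, because an agent may point to itself. Take the inner product of (ii) with $\Delta$, and use (2) and (iii):
$$\begin{aligned}\frac1n\sum_p\varepsilon_p+\frac1m\sum_r\varepsilon_r={}&\frac1n\sum_p\kappa_pg_p+\frac1m\sum_r\kappa_rg_r\\&+\frac\gamma n\sum_{p,q}\Lambda_{pq}\sigma_{pq}+\frac\gamma m\sum_{r,s}\Lambda'_{rs}\sigma_{rs}.\end{aligned}\tag{12}$$

We first bound the certificates. Let $g^-=\max(0,\max_i(-g_i))$. By (1),
$$0\le\theta\|Z_p\|_1\le a_p\cdot\Delta_p-g_p\le k-g_p,\tag{13}$$
and the same holds for reviewers with $\ell$ in place of $k$. Thus $g_i\le N$ for every agent. In both $H$ and $H'$, rows have $\ell_1$ norm at most $(2+g^-)m$, and columns have $\ell_1$ norm at most $(2+g^-)n$.

By (iv), the two terms involving $\kappa$ in (12) total at most $2-N^5g^-$. Lemma 3.2(a) then gives
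$$0\le2-N^5g^-+2\gamma(2+g^-)N .$$
Since $\gamma\le N$, this forces $g^-\le1$. The row and column norms are therefore at most $3m$ and $3n$.

Now set $B=\frac nmL'$, so that $\|e^{-tB}\|\le e^{-t/N^2}$. Since $H=H'+a-a'$, condition (ii) gives
$$LH+HB^\top\in\mathcal S+(a-a')B^\top .$$
This matrix has rank at most $b+1+d$, and its entries have absolute value at most $N^9$. Theorem 5.1 applies to $(H,\Lambda)$. By symmetry it also applies to $(H'^\top,\Lambda')$. Since $\gamma=O(\log^{3/2}N)$, Lemma 3.2(b) shows that (12) is $O((b+d)\log^8N)$.

Apply Lemma 3.1 with the plans from Lemma 3.2(c), so that $f_0=O(b+\log^2N)$. By the choice of $\gamma$, every agent has $e_i(X)\le\varepsilon_i+2f_0$. This proves the envy bound. By (13), every agent's value under $x$ is at least its proportional share minus $1$. Rounding loses at most $f_0$ more. ∎

The hypothesis on $d$ allows natural differences between the sides. Suppose papers add a quality score for each reviewer to the shared affinity, and reviewers add an appeal score for each paper. Then $d\le2$.

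Neither parameter can be removed from the theorem.

**Proposition 6.2.** *For every even $t\ge2$, there are instances of both of the following kinds, with $N\le34t$, in which every complete assignment has $\bar e_P+\bar e_R\ge\sqrt t/400$:*

*(a) affinities are shared, and each paper needs one reviewer from each of $b=t$ classes of size two;*

*(b) there are no quotas, values are binary, and $d\le t$.*

*Proof.* Let $n=32t$, and draw $\xi\in\{\pm1\}^{n\times t}$ uniformly. For a fixed $y\in\{\pm1\}^t$, the Paley–Zygmund inequality gives $\Pr[|\xi_p\cdot y|\ge\sqrt t/2]\ge3/16$. By a Chernoff bound, fewer than $3n/32$ rows have this property with probability at most $e^{-3n/128}<2^{-t}$. We can thus fix $\xi$ with
$$\frac1n\sum_p|\xi_p\cdot y|\ge\frac{3\sqrt t}{64}\quad\text{for all }y\in\{\pm1\}^t.$$
The maximum of numbers with mean zero is at least half their mean absolute value. So any sign vectors $y_1,\dots,y_n$ with sum zero satisfy
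$$\frac1n\sum_p\max_q\xi_p\cdot y_q\ge\frac{3\sqrt t}{128}.\tag{14}$$

For (a), class $j$ consists of reviewers $r_j^+$ and $r_j^-$. Their affinities with $p$ are $\frac12+\frac12\xi_{pj}$ and $\frac12+\frac14\xi_{pj}$. Let $y_{qj}$ be the sign of the reviewer that $q$ receives from class $j$. Equal loads imply $\sum_qy_q=0$. Paper $p$ envies $q$ by $\xi_p\cdot(y_q-y_p)/8$, and $r_j^-$ envies $r_j^+$ by $\sum_p\xi_{pj}y_{pj}/4$.

For (b), take $m=t$, $\theta=1/2$, $a=(1+\xi)/2$ and $a'=(1-\xi)/2$. Let $y=2X-1$, whose rows and columns sum to zero. Paper $p$ envies $q$ by $\xi_p\cdot(y_q-y_p)/4$. Averaging over the reviewers' bundles gives $e_r\ge\sum_p\xi_{pr}y_{pr}/4$.

In both cases, $\sum_p\xi_p\cdot y_p\le4m\bar e_R\le n\bar e_R$. With (14), this gives $8\bar e_P+\bar e_R\ge3\sqrt t/128$, which implies the claim. ∎

The classes in (a) can be read as institutions. Each paper needs $t$ reviewers, no two from the same institution. This is one of the practical constraints that Payan and Zick (2022) describe.

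## 7. Conclusion

With equal demands, equal loads and no conflicts, shared affinities in $[0,1]$ bring the average envy of both papers and reviewers down to a polylogarithm. A few quotas, or a low-rank disagreement, preserve this guarantee. Many quotas can destroy it.

The main open question is whether every agent can have polylogarithmic envy, or even EF1, under shared affinities. Our proof gives all agents on one side the same weight, and the $\ell_1$ estimates in Section 5 depend on this. It also remains open to compute these assignments efficiently, and to close the gap between $\sqrt{b+d}$ and $b+d$.

## Appendix A. Missing Proofs

*Proof of Lemma 5.2.* Let $\delta=N^{-9}$ and $\pi=\delta((1+\delta)I-\Lambda^\top)^{-1}\mathbf 1$. Then $\pi_p\ge\delta/2$, $\sum_p\pi_p=n$, and $\Lambda^\top\pi\le(1+\delta)\pi$. Give $\mathbb C^P$ the Hilbert norm $(\sum_p|v_p|^2/\pi_p)^{1/2}$. By Cauchy–Schwarz,
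$$|(\Lambda^\top v)_q|^2\le(1+\delta)\pi_q\sum_p\Lambda_{pq}|v_p|^2/\pi_p ,$$
so $\Lambda^\top$ has norm at most $1+\delta$. The numerical range of $(1+\delta)I-\Lambda^\top$ thus lies in the disc with center and radius $1+\delta$, which is contained in $\Omega$. Adding $\operatorname{diag}(\kappa-\delta)$ moves each point to the right, so the numerical range of $L$ also lies in $\Omega$.

Crouzeix and Palencia (2017) prove that the Hilbert operator norm of $\phi(L)$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on the numerical range of $L$. Our Hilbert norm is within a factor $N^{O(1)}$ of the $\ell_1$ norm, and the lemma follows. ∎

*Proof of Lemma 5.3.* Let $Y$ be a sum of $u+2$ independent uniform variables on $[0,2]$, so that $0\le Y\le4u$. Its density $w$ is $C^u$. Each derivative replaces one uniform factor by the measure $(\delta_0-\delta_2)/2$, so $\int|w^{(l)}|\le1$ for $l\le u$.

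For a polynomial $Q$ of degree less than $u$, let $M=\max_{[0,W]}|Q|$ and $\widetilde Q(t)=\mathbb EQ(t+Y)$. Markov's polynomial inequality gives $|Q'|\le2u^2M/W$ on $[0,W]$. Take a point where $|Q|=M$, and let $t$ be the nearest point of $I=[1,W-4u]$. Then $t+Y$ lies in $[0,W]$ and is within $5u$ of the chosen point. Hence
$$|\widetilde Q(t)|\ge M-10u^3M/W=M/2 .$$

The linear functional $\widetilde Q\mapsto Q(0)$ is therefore well defined, and has norm at most $2$ for the supremum norm on $I$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\mu$ on $I$ of total variation at most $2$. The function $f=\mu*w$ has all the required properties. ∎
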